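# Delayed Leaders Have No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge-regularized algorithm of Abernethy, Lai, Levy and Wang (2018) achieves low regret on curved sets by computing the ordinary leader and then shrinking it. We ask whether leaders can be repaired after the fact when there is no curvature. They can: it suffices to follow the leader with a random, roughly log-uniform delay. This rule has sublinear regret for every loss class with sublinear sequential Rademacher complexity, convex or not. For linear losses in Hilbert space it attains regret $(\pi+o(1))T/\ln T$. This is optimal, including the constant, among all algorithms that query a linear oracle on reweightings of the past losses, however many queries they make. In $L^p(X)$ the optimal constant is $\pi$ times the norm of the Hilbert transform. On Euclidean sets whose gauge has curvature of order $q\le\ln T$, the optimal regret of such algorithms is $\Theta(T^{1-1/q}/q)$.

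## 1 Introduction

The simplest way to learn from a sequence of losses is to choose the action that has done best so far. This rule is known as FollowTheLeader, empirical risk minimization, or fictitious play. Against an adversary it can suffer linear regret, and the standard remedies change the optimization problem by adding a regularizer or noise.

Abernethy, Lai, Levy and Wang (2018) found a remedy of a different kind. They regularize with the squared gauge function of the decision set, and observe that the resulting action is a scalar multiple of the *unregularized* leader. The optimizer thus sees only the true cumulative loss, and all the stabilization is applied to its answer. Their guarantee requires the squared gauge to be strongly convex. This raises two questions. Can the answers of an unmodified optimizer be turned into a no-regret strategy without curvature? And does it help to reweight the past losses, which is the other main tool of their paper?

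Earlier results in this direction need additional structure. FollowTheLeader itself succeeds on curved sets when the norm of the cumulative loss grows linearly (Huang et al., 2017; Kerdreux et al., 2021). With finitely many actions, one can hedge over past leaders (Gofer et al., 2013) or follow the leader of a random subsample (van Erven et al., 2014; Li and Tewari, 2018). For binary classification, Assos et al. (2023) and Attias et al. (2026) obtain polynomial rates using many oracle calls on modified samples. Online Frank-Wolfe has regret $O(T^{3/4})$ on all bounded Euclidean convex sets (Hazan and Kale, 2012), but its queries contain its own iterates as well as the losses.

We show that a random *delay* is all that is needed.

1. **Generality.** Following a randomly delayed leader has sublinear regret whenever the sequential Rademacher complexity is sublinear. For symmetric loss classes, it therefore succeeds whenever any algorithm does (Theorem 1).
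2. **The exact rate.** For linear losses on subsets of the unit ball of $L^p$, delay achieves regret
$$\Big(\pi\cot\frac{\pi}{2\max(p,p')}+o(1)\Big)\frac{T}{\ln T},\qquad \frac1p+\frac1{p'}=1.$$
No algorithm that queries reweighted losses has a better constant. The result extends to $L^p(X)$ for every Banach space $X$, where the rate $O(T/\ln T)$ is attainable exactly when $X$ is a UMD space (Theorem 2).
3. **The value of curvature.** If the gauge has curvature of order $q$, then shrinking a delayed leader achieves regret $O(T^{1-1/q}/q)$. This is optimal in the same class, up to an absolute constant, for all $2\le q\le\ln T$ (Theorem 3).

The rate $T/\ln T$ is slow. Our lower bound shows that any faster dimension-free method, such as Online Frank-Wolfe, must query vectors outside the span of the losses.

The analysis compares a leader that arrives late with one that arrives equally early. The early leader has no regret, by an extension of the BeTheLeader lemma (Kalai and Vempala, 2005). The difference between the two is antisymmetric in time, and cannot be large at many time scales at once.

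Several ingredients come from elsewhere. Random time scales were used for selective prediction by Drucker (2013) and by Qiao and Valiant (2019), who train a finite class on a recent window. Our binary search is the one behind the mistake bound for thresholds (Littlestone, 1988). The lower bounds factor the triangular matrix, a subject going back to Kwapień and Pełczyński (1970), with the Euclidean constant $\pi$ appearing in Angelos et al. (1992). The norm in Appendix A is of the kind introduced by Babenko (1948). UMD spaces have appeared in online learning for a different purpose (Foster et al., 2017).

### 1.1 Preliminaries

In round $t$ a learner selects $x_t\in\mathcal K$ and then observes a loss $\ell_t:\mathcal K\to\mathbb R$. Write
$$L_t=\sum_{s\le t}\ell_s,\qquad V_t=\min_{x\in\mathcal K}L_t(x),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-V_T.$$
We assume that the minima are attained. The *leader* $z_t$ is any minimizer of $L_t$.

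A randomized learner is charged her expected loss in each round. Our upper bounds hold for every loss sequence, so they also cover adaptive adversaries who do not see the current random draw.

In the *linear setting*, $\mathcal K$ is a compact convex subset of the unit ball of a real Banach space, $0\in\mathcal K$, and $\ell_t=\langle l_t,\cdot\rangle$ with $\|l_t\|_*\le1$. A linear oracle returns a minimizer over $\mathcal K$ of the queried functional, and returns $0$ on the zero query.

**Definition 1.** A *weighted-leader algorithm* may, before round $t$, make any finite number of queries of the form $\sum_{s<t}\alpha_sl_s$. The weights are arbitrary real numbers, chosen anew for each query, possibly adaptively and at random. The algorithm plays in the convex hull of $0$ and all answers received so far.

This class contains the discounted, optimistic, windowed and subsampled versions of FollowTheLeader, as well as the gauge-regularized algorithm. For a Banach space $Y$, let $\mathcal R_T(Y)$ be the minimax regret of the class, where the worst case is over all sets, oracles and losses of the linear setting in $Y$.

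**Definition 2** (Rakhlin et al., 2015). The *sequential Rademacher complexity* of a class $\mathcal L$ of functions on $\mathcal K$ is
$$\mathrm{Rad}_m(\mathcal L)=\sup\ \mathbb E\sup_{x\in\mathcal K}\sum_{j=1}^m\sigma_jf_j(x).$$
Here the $\sigma_j$ are independent uniform signs, and the outer supremum is over rules that choose $f_j\in\mathcal L$ from $\sigma_1,\dots,\sigma_{j-1}$.

**Definition 3.** For a Banach space $X$ and $1<p<\infty$, let $\hbar_p(X)$ be the norm, possibly infinite, on $L^p(\mathbb R;X)$ of the Hilbert transform
$$\mathcal Hf(y)=\frac1\pi\int_0^\infty\frac{f(y-x)-f(y+x)}{x}\,dx.$$

We write $L^p(X)=L^p([0,1];X)$ and use the following standard facts.

- $\hbar_2(X)=1$ for Hilbert spaces, and $\hbar_p(L^p(X))=\hbar_p(X)$ by Fubini's theorem.
- $\hbar_p(\mathbb R)=\cot\frac{\pi}{2\max(p,p')}$ (Pichorides, 1972).
- $\hbar_p(X)<\infty$ if and only if $X$ is UMD, meaning that its martingale differences are unconditional (Burkholder, 1983; Bourgain, 1983).

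**Definition 4.** Let $\gamma(x)=\inf\{c>0:x\in c\mathcal K\}$ be the gauge of $\mathcal K$, and let $q\ge2$. We call $\mathcal K$ a *$(q,R)$-Gauge set* if
$$\gamma\Big(\frac{x+y}2\Big)\le1-\Big(\frac{\|x-y\|}R\Big)^q\qquad\text{for all }x,y\in\mathcal K.$$

If $\gamma^2$ is $\beta$-strongly convex, then $\gamma^2(\frac{x+y}2)\le1-\frac\beta8\|x-y\|^2$ on $\mathcal K$. So the $\beta$-Gauge sets of Abernethy et al. (2018) are $(2,4/\sqrt\beta)$-Gauge sets.

## 2 Minimizing Regret by Delay

### 2.1 The algorithm

A *delay law* is a finitely supported probability distribution $\mu$ on $\{1,2,\dots\}$ with $\mu(1)\ge\mu(2)\ge\cdots$.

> **Algorithm 1: DelayedLeader**
>
> Input: a delay law $\mu$ and a starting time $a$ (by default $a=0$).
>
> For $t=a+1,a+2,\dots$:
> 1. Draw $\tau\sim\mu$ and play $x_t=z_{\max(t-\tau,\,a)}$.
> 2. Observe $\ell_t$ and compute the leader $z_t$.

The algorithm makes one oracle call per round and uses the losses in no other way. When $\mathcal K$ and the losses are convex, one may play the mean of $x_t$ instead, which is deterministic and does at least as well.

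To see why the delay should be spread out, let $\mathcal K$ be the unit disc. Suppose that the cumulative loss travels around a circle centered at the origin, in unit steps of angle $\omega$. Then delay $\tau$ costs $\sin((\tau-\frac12)\omega)$ per round while $V_t$ stays constant. Every fixed delay therefore fails at some frequency. Weights $\mu(\tau)\propto1/\tau$, however, make the average cost small at all frequencies.

When analyzing the rounds $(a,b]$, we extend all sequences to $\mathbb Z$ as follows. Set $\ell_t=0$ outside $(a,b]$. Freeze $L_u,V_u,z_u$ at their values at $a$ for $u<a$, and at their values at $b$ for $u>b$. Then $z_u$ minimizes $L_u$ and $L_u-L_{u-1}=\ell_u$ for every integer $u$. Let $E_{a,b}$ be the loss of Algorithm 1 on $(a,b]$ minus $V_b-V_a$, so that $E_{0,T}=\mathrm{Reg}_T$.

**Lemma 1.** *For every delay law,*
$$E_{a,b}\le\sum_t\sum_\tau\mu(\tau)\big[\ell_t(z_{t-\tau})-\ell_t(z_{t+\tau-1})\big].$$

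*Proof.* We must show that $\sum_{t,\tau}\mu(\tau)\ell_t(z_{t+\tau-1})\le V_b-V_a$. A nonincreasing law is a mixture of uniform laws on sets $\{1,\dots,w\}$, so it suffices to treat those. Since $L_u(z_u)=V_u$ and $L_{u-w}(z_u)\ge V_{u-w}$,
$$\sum_t\sum_{\tau=1}^w\ell_t(z_{t+\tau-1})=\sum_u\big[L_u(z_u)-L_{u-w}(z_u)\big]\le\sum_u(V_u-V_{u-w})=w(V_b-V_a).\qquad\blacksquare$$

### 2.2 Arbitrary loss classes

**Theorem 1.** *Let $\mathcal K$ be any set, and let the losses belong to a class $\mathcal L$ containing $0$. Let $T\ge2$ and $m=\lfloor\log_2T\rfloor$. Draw the delay by choosing $j$ uniformly from $\{0,\dots,m-1\}$ and then $\tau$ uniformly from $\{1,\dots,2^j\}$. Then Algorithm 1 satisfies*
$$\frac{\mathrm{Reg}_T}{T}\le4\,\frac{\mathrm{Rad}_m(\mathcal L)}{m}.$$

*Proof.* Put
$$D_j(t)=2^{-j}\sum_{\tau=1}^{2^j}\big[\ell_t(z_{t-\tau})-\ell_t(z_{t+\tau-1})\big].$$
Lemma 1 gives $m\,\mathrm{Reg}_T\le\sum_j\sum_tD_j(t)$.

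Fix $s\in\mathbb Z$, draw an integer $u$ uniformly from $[s,s+2^m)$, and locate it by binary search. At stage $j=m-1,\dots,0$ the current interval has the form $[t_j-2^j,t_j+2^j)$. Let $\sigma_j=1$ if $u<t_j$, and $\sigma_j=-1$ otherwise.

These signs are independent and uniform, and $t_j$ is determined by the signs of the earlier stages. Given $t_j$, the point $u$ is uniform on the current interval. Hence
$$\frac12\sum_j\mathbb E\,D_j(t_j)=\mathbb E\sum_j\sigma_j\ell_{t_j}(z_u)\le\mathbb E\sup_{x\in\mathcal K}\sum_j\sigma_j\ell_{t_j}(x)\le\mathrm{Rad}_m(\mathcal L).\tag{1}$$

Now sum over $s$. The law of $t_j-s$ does not depend on $s$, so $\sum_s\mathbb E\,D_j(t_j)=\sum_tD_j(t)$. The left side of (1) vanishes unless $(s,s+2^m)$ meets $\{1,\dots,T\}$, which happens for fewer than $T+2^m\le2T$ values of $s$. Thus $\sum_j\sum_tD_j(t)\le4T\,\mathrm{Rad}_m(\mathcal L)$. $\blacksquare$

Call $\mathcal L$ *symmetric* if for each $\ell\in\mathcal L$ there is a constant $c$ with $c-\ell\in\mathcal L$. Linear losses from a norm ball and binary classification losses are examples. For such a class the adversary can play $-\sigma_jf_j$ up to constants, so every algorithm has worst-case regret at least $\mathrm{Rad}_m(\mathcal L)$ over $m$ rounds. Theorem 1 then says that *the average regret of DelayedLeader after $T$ rounds is at most four times the minimax average regret after $\lfloor\log_2T\rfloor$ rounds*.

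### 2.3 Application: solving games by best responses

Let $g$ be a convex-concave payoff on $\mathcal X\times\mathcal Y$. If two players face the losses $g(\cdot,y_t)$ and $-g(x_t,\cdot)$, the duality gap of their average actions is at most the sum of their average regrets (Abernethy et al., 2018).

Let both play the mean version of Algorithm 1, and let $\mathcal L^x,\mathcal L^y$ be their loss classes with $0$ added. By Theorem 1, the gap is at most
$$\frac4m\big(\mathrm{Rad}_m(\mathcal L^x)+\mathrm{Rad}_m(\mathcal L^y)\big).$$
As in fictitious play, each player needs only best responses to the opponent's empirical distribution. Unlike in fictitious play, each keeps her regret guarantee against any opponent.

### 2.4 Hard instances for weighted leaders

All our lower bounds come from one construction. An *$\varepsilon$-ladder* consists of vectors $y_1,\dots,y_T$ and functionals $l_1,\dots,l_T$, all of norm at most $1$, such that
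$$\langle l_t,y_u\rangle=-\varepsilon\,\mathbf 1[u\ge t],\qquad\varepsilon>0.$$
For $\xi\in\mathbb R^T$, put $\xi_{T+1}=0$ and define
$$|\xi|^2=\sum_u\xi_u^2,\qquad \mathrm{TV}(\xi)=\sum_{u=1}^T|\xi_u-\xi_{u+1}|,\qquad A\xi=\sum_{u=1}^T(\xi_u-\xi_{u+1})y_u.$$

**Lemma 2.** *Given an $\varepsilon$-ladder and $\theta>0$, the set*
$$\mathcal K_\theta=\{A\xi:\ \mathrm{TV}(\xi)^2+\theta|\xi|^2/T\le1\}$$
*is compact and convex, contains $0$, and lies in the unit ball. On the losses $l_1,\dots,l_T$, every weighted-leader algorithm has regret at least $\varepsilon T/\sqrt{1+\theta}$.*

*Proof.* The set is a linear image of a norm ball in $\mathbb R^T$, and $\|A\xi\|\le\mathrm{TV}(\xi)\le1$ on that ball. Telescoping gives $\langle l_t,A\xi\rangle=-\varepsilon\xi_t$.

A nonzero query made before round $t$ is therefore a nonzero linear function of $\xi_1,\dots,\xi_{t-1}$. The feasible set of $\xi$ is strictly convex, so this function has a unique minimizer. Replacing $\xi_t,\dots,\xi_T$ by zero preserves the objective and increases neither $\mathrm{TV}(\xi)$ nor $|\xi|$. So the minimizer has $\xi_t=0$.

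It follows that the algorithm's loss is $0$ in every round. On the other hand, $\xi=(1,\dots,1)/\sqrt{1+\theta}$ is feasible and has total loss $-\varepsilon T/\sqrt{1+\theta}$. $\blacksquare$

For example, the unit vectors of $\ell_1^T$ form a $1$-ladder with suitable $l_t$, so weighted leaders can be forced to have regret $\Omega(T)$. Yet linear losses on the unit ball of $\ell_1^T$ have $\mathrm{Rad}_m\le\sqrt{2m\ln(2T)}$. Hence no weighted-leader algorithm satisfies the bound of Theorem 1 with $m$ growing faster than $\log T$.

## 3 The exact rate for linear losses

In this section we determine the asymptotic minimax regret of weighted leaders. The optimal delay law is a tapered version of $1/\tau$, and it does not depend on the space.

### 3.1 Harmonic delays

Let $\Phi(x)=x\ln|x|$, and for $x\in\mathbb Z+\frac12$ define the odd function
$$k(x)=\Phi(x+1)-2\Phi(x)+\Phi(x-1).$$
For $x\ge\frac32$ we have $k(x)=\int_{-1}^1\frac{1-|v|}{x+v}\,dv$. This is decreasing in $x$, and is at least $1/x$ by Jensen's inequality. Also $k(\frac32)<1<\frac32\ln3=k(\frac12)$. So $k(\tau-\frac12)$ is decreasing in $\tau\ge1$ and is at least $1/\tau$.

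For an integer $W\ge1$, we can therefore define a delay law by
$$\mu_W(\tau)=\frac{(W+1-\tau)\,k(\tau-\frac12)}{Z_W},\qquad1\le\tau\le W,$$
where $Z_W$ is the normalizing constant.

**Theorem 2.** *Let $X\ne\{0\}$ be a real Banach space and $1<p<\infty$.*

*(a) In the linear setting in $X$, Algorithm 1 with delay law $\mu_W$ and $W=\lceil T/\ln T\rceil$ has*
$$\mathrm{Reg}_T\le(1+o(1))\,\pi\hbar_p(X)\,\frac T{\ln T}.$$

*(b) Whether $\hbar_p(X)$ is finite or infinite,*
$$\lim_{T\to\infty}\frac{\ln T}{T}\,\mathcal R_T\big(L^p(X)\big)=\pi\hbar_p(X).$$

The facts listed after Definition 3 now give the following.

**Corollary 1.** *The minimax regret of weighted-leader algorithms is $(\pi+o(1))T/\ln T$ in the Hilbert space $L^2$, and $\big(\pi\cot\frac{\pi}{2\max(p,p')}+o(1)\big)T/\ln T$ in $L^p$. In $L^p(X)$ it is $O(T/\ln T)$ if and only if $X$ is UMD.*

### 3.2 Proof of Theorem 2

We prove the upper bound in a local form that is used again in Section 4.

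**Lemma 3.** *Suppose that $\|z_u-z\|\le\delta$ for some $z\in X$ and all $a\le u\le b$. With the delay law $\mu_W$,*
$$E_{a,b}\le\pi\hbar_p(X)\,\delta\,\frac{b-a+W}{\ln(1+W/2)}.$$

*Proof.* For $s\in\mathbb Z$ define the step functions
$$g_s=\sum_{s<t\le s+W}l_t\,\mathbf 1_{(t-1,\,t)},\qquad f_s=\sum_{s\le u\le s+W}(z_u-z)\,\mathbf 1_{(u-\frac12,\,u+\frac12)}.$$
We have $\pi\mathcal H\mathbf 1_{(c,d)}(y)=\ln|y-c|-\ln|y-d|$. Integrating this and applying Hölder's inequality gives
$$\sum_{s<t\le s+W}\ \sum_{s\le u\le s+W}k\big(t-u-\tfrac12\big)\langle l_t,z_u-z\rangle=\pi\int\langle g_s,\mathcal Hf_s\rangle\le\pi\hbar_p(X)\,\delta\,(W+1).\tag{2}$$

Sum (2) over $s$. Fewer than $b-a+W$ values of $s$ have $g_s\ne0$. For $1\le\tau\le W$, each of the pairs $(t,u)=(t,t-\tau)$ and $(t,t+\tau-1)$ occurs for exactly $W+1-\tau$ values of $s$, and no other pairs occur. Their coefficients are $k(\tau-\frac12)$ and $-k(\tau-\frac12)$, so $z$ cancels.

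The sum of the left sides is thus $Z_W$ times the bound in Lemma 1. Finally,
$$Z_W\ge\sum_{\tau=1}^W\frac{W+1-\tau}\tau=(W+1)\sum_{j=2}^{W+1}\frac1j\ge(W+1)\ln(1+W/2).\qquad\blacksquare$$

Taking $a=0$, $b=T$, $z=0$ and $\delta=1$ proves (a). Applying (a) in the space $L^p(X)$ proves the upper bound in (b).

For the lower bound, we build a ladder by dilating a nearly extremal pair for $\mathcal H$. Choose smooth, compactly supported functions $f:\mathbb R\to X$ and $g:\mathbb R\to X^*$, with finite-dimensional ranges, such that
$$\|f\|_p=\|g\|_{p'}=1,\qquad\kappa:=\pi\int\langle g,\mathcal Hf\rangle>0.$$
By density and duality, the supremum of the possible values of $\kappa$ is $\pi\hbar_p(X)$. We keep $f$ and $g$ fixed as $T\to\infty$.

Define
$$c(x)=\frac12\int\langle g(y),f(y-x)-f(y+x)\rangle\,dy,\qquad\Psi(x)=\int_0^x\frac{c(v)}v\,dv.$$
The function $c$ is smooth, odd, and supported in $[-S,S]$ for some $S\ge1$. So $\Psi$ is smooth and odd, and both $\Psi$ and $\Psi'$ are bounded. By the definition of $\mathcal H$, we have $\Psi(x)=\kappa/2$ for $x\ge S$.

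Let $\Lambda=\ln(2ST)$ and $\Omega=\{\pm1\}\times[\frac1{2S},T]\times\mathbb R$. Give $\Omega$ the product of the uniform law, the probability measure $ds/(\Lambda s)$, and Lebesgue measure. The functions
$$F_u(\sigma,s,y)=f\Big(y+\frac{\sigma u}s\Big),\qquad G_t(\sigma,s,y)=\sigma\,g\Big(y+\frac{\sigma(t-\frac12)}s\Big)$$
have norm $1$ in $L^p(\Omega;X)$ and $L^{p'}(\Omega;X^*)$, respectively. With $x=t-u-\frac12$, integrating first over $y$ and $\sigma$ gives
$$\langle G_t,F_u\rangle=\frac1\Lambda\int_{1/(2S)}^Tc(x/s)\,\frac{ds}s=\frac{\Psi(2Sx)-\Psi(x/T)}\Lambda.$$
Since $|x|\ge\frac12$, we have $\Psi(2Sx)=\frac\kappa2-\kappa\mathbf 1[u\ge t]$. Therefore
$$\langle G_t,F_u\rangle=-\frac\kappa\Lambda\mathbf 1[u\ge t]+\frac{e_t(u/T)}\Lambda,\qquad e_t(v):=\frac\kappa2-\Psi\Big(\frac{t-\frac12}T-v\Big).\tag{3}$$

It remains to cancel the last term of (3). On $[-1,1]$, let $P_u=\mathbf 1_{[-1,u/T]}$. Let $Q_t$ equal $e_t(0)$ on $[-1,0)$ and $e_t'$ on $[0,1]$. These functions are bounded uniformly in $t,u,T$, and $\int Q_tP_u=e_t(u/T)$. In the space $L^p(\Omega;X)\oplus_pL^p([-1,1])$ and its dual, put
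$$y_u=\big(F_u,\ \Lambda^{-1/2}P_u\big),\qquad l_t=\big(G_t,\ -\Lambda^{-1/2}Q_t\big).$$
Their norms are at most $1+o(1)$, uniformly in $1\le t,u\le T$. By (3), $\langle l_t,y_u\rangle=-(\kappa/\Lambda)\mathbf 1[u\ge t]$. After rescaling, they form an $\varepsilon$-ladder with $\varepsilon=(\kappa-o(1))/\ln T$.

This space embeds isometrically in $L^p(X)$, and the functionals extend by the Hahn-Banach theorem. Lemma 2 with $\theta=1/T$ gives $\mathcal R_T(L^p(X))\ge(\kappa-o(1))T/\ln T$. Taking the supremum over $\kappa$ completes the proof. $\blacksquare$

## 4 Faster rates on Gauge sets

We now return to curved sets in Hilbert space, where shrinking and delay can be combined. Write $h_t=-V_t$, which is nonnegative because $0\in\mathcal K$. When $h_t$ is small, the origin is nearly optimal and shrinking costs little. When $h_t$ is large, curvature forces the leaders to move slowly, so Lemma 3 applies with a small $\delta$.

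> **Algorithm 2: Shrinking a delayed leader**
>
> Input: a block length $W$ and a threshold $H>0$.
>
> Split the rounds into consecutive blocks $(a,b]$ of length $W$, the last possibly shorter. In the block $(a,b]$, play
> $$x_t=\rho_a\sum_\tau\mu_W(\tau)\,z_{\max(t-\tau,\,a)},\qquad\rho_a=\min(1,h_a/H).$$

For $W=1$, this is exactly the gauge-regularized algorithm of Abernethy et al. (2018) with learning rate $2/H$.

**Theorem 3.** *Consider the linear setting in Hilbert space, and let $2\le q\le\ln T$.*

*(a) On every $(q,R)$-Gauge set with $R\ge1$, Algorithm 2 with $W=\lceil e^{q/2}\rceil$ and $H=RT^{1-1/q}/q$ has*
$$\mathrm{Reg}_T\le600\,R\,\frac{T^{1-1/q}}q.$$

*(b) There is a $(q,3)$-Gauge set in a $T$-dimensional Euclidean space, and a loss sequence, on which every weighted-leader algorithm has*
$$\mathrm{Reg}_T\ge\frac{T^{1-1/q}}q.$$

The proof is in Appendix A. The rate runs from $\Theta(\sqrt T)$ at $q=2$ to $\Theta(T/\ln T)$ at $q=\ln T$, where it meets the rate for arbitrary sets in Corollary 1.

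The proof also gives regret $O(RT^{1-1/q})$ for $W=1$ and $H=RT^{1-1/q}$. So for each fixed $q$, the original gauge-regularized algorithm already has the best exponent available to weighted leaders.

## Appendix A: Proof of Theorem 3

### A.1 The upper bound

We first bound the movement of the leaders within a block $(a,b]$. Let $\delta_a=\max_{a\le u\le b}\|z_u-z_a\|$, and let $u$ attain this maximum.

Every $x\in\mathcal K$ satisfies $\langle L_a,x\rangle\ge-h_a\gamma(x)$. Apply this to $x=(z_a+z_u)/2$ and use Definition 4, and then use $\langle L_u,z_u-z_a\rangle\le0$. This gives
$$2h_a(\delta_a/R)^q\le\langle L_a,z_u-z_a\rangle\le\langle L_u-L_a,z_a-z_u\rangle\le W\delta_a.$$
Since $\rho_a\le1$ and $q\ge2$, it follows that
$$(\rho_a\delta_a)^{q-1}\le\frac{h_a}H\,\delta_a^{q-1}\le\frac{R^qW}H.\tag{4}$$

By Lemma 3 with $p=2$ and $z=z_a$, the loss in the block is at most
$$\rho_a(h_a-h_b)+\frac{2\pi W\rho_a\delta_a}{\ln(1+W/2)}.$$

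To sum the first terms, let $\varphi(h)=\int_0^h\min(1,v/H)\,dv$. Then $\varphi'(h_a)=\rho_a$, the derivative $\varphi'$ is $1/H$-Lipschitz, and $h-\varphi(h)\le H/2$. As $|h_b-h_a|\le b-a$,
$$\rho_a(h_a-h_b)\le\varphi(h_a)-\varphi(h_b)+\frac{(b-a)^2}{2H}.$$
For $W\le T$ there are at most $2T/W$ blocks. Summing over them, adding $h_T$, and using (4), we obtain
$$\mathrm{Reg}_T\le\frac H2+\frac{TW}{2H}+\frac{4\pi T}{\ln(1+W/2)}\Big(\frac{R^qW}H\Big)^{1/(q-1)}.\tag{5}$$

With the parameters in (a), we have $W\le\lceil\sqrt T\rceil\le T$ and $W\le2e^{q/2}$. Since $R\ge1$ and $T^{1-2/q}\ge e^{q-2}$, the second term of (5) is at most
$$H\,\frac{q^2e^{q/2}}{T^{1-2/q}}\le Hq^2e^{2-q/2}\le16H.$$
Next, $\ln(1+W/2)\ge\frac12\ln W\ge q/4$ and $(qW)^{1/(q-1)}\le4e$. So the third term is at most
$$\frac{16\pi T}q\,RT^{-1/q}(qW)^{1/(q-1)}\le64\pi e\,H.$$
The three terms sum to less than $600H$, which proves (a). $\blacksquare$

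For $W=1$ and $H=RT^{1-1/q}$, each term of (5) is $O(H)$. This is the bound stated after the theorem.

### A.2 The lower bound

For $\xi\in\mathbb R^T$ let $\hat\xi(s)=\sum_t\xi_te^{i\pi ts}$, and give $\mathbb R^T$ the Euclidean norm
$$\|\xi\|^2=\frac1{qT^{2/q}}\int_0^1|\hat\xi(s)|^2\,s^{1-2/q}\,ds.$$
Let $y_u$ be the indicator vector of $\{1,\dots,u\}$, so that the map $A$ of Section 2.4 is the identity.

We first prove an interpolation inequality. Summing a geometric series gives $|\hat y_u(s)|\le1/\sin(\pi s/2)\le1/s$ on $(0,1]$, and hence $|\hat\xi(s)|\le\mathrm{TV}(\xi)/s$. Since $\xi$ is real, we also have $\int_0^1|\hat\xi|^2=|\xi|^2$. Splitting the integral at any $r>0$ yields
$$\int_0^1|\hat\xi(s)|^2s^{1-2/q}\,ds\le r^{1-2/q}|\xi|^2+\frac q2\,r^{-2/q}\,\mathrm{TV}(\xi)^2.$$
For $\xi\ne0$, take $r=\mathrm{TV}(\xi)^2/|\xi|^2$. Using $1+q/2\le q$, we obtain
$$\|\xi\|^q\le\mathrm{TV}(\xi)^{q-2}\,\frac{|\xi|^2}T.\tag{6}$$
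In particular, $\|y_u\|\le1$.

Next, $\xi_t=\mathrm{Re}\int_0^1\hat\xi(s)e^{-i\pi ts}\,ds$. The Cauchy-Schwarz inequality gives
$$|\xi_t|\le\sqrt q\,T^{1/q}\|\xi\|\Big(\int_0^1s^{2/q-1}\,ds\Big)^{1/2}=\frac{qT^{1/q}}{\sqrt2}\,\|\xi\|.$$
Set $\varepsilon=\sqrt2/(qT^{1/q})$. The functionals $\langle l_t,\xi\rangle=-\varepsilon\xi_t$ then have norm at most $1$, and they form an $\varepsilon$-ladder with the $y_u$. By Lemma 2 with $\theta=1$, every weighted-leader algorithm on $\mathcal K_1$ has regret at least $\varepsilon T/\sqrt2=T^{1-1/q}/q$.

It remains to check the curvature of $\mathcal K_1$. Its squared gauge is $\gamma^2(\xi)=\mathrm{TV}(\xi)^2+|\xi|^2/T$. For $\xi,\zeta\in\mathcal K_1$, convexity of $\mathrm{TV}^2$ and the parallelogram law give
$$\gamma^2\Big(\frac{\xi+\zeta}2\Big)\le1-\frac{|\xi-\zeta|^2}{4T}.$$
Take square roots and apply (6) to $\xi-\zeta$, which has $\mathrm{TV}(\xi-\zeta)\le2$. Since $2^{q+1}\le3^q$ for $q\ge2$,
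$$\gamma\Big(\frac{\xi+\zeta}2\Big)\le1-\frac{|\xi-\zeta|^2}{8T}\le1-\frac{\|\xi-\zeta\|^q}{2^{q+1}}\le1-\Big(\frac{\|\xi-\zeta\|}3\Big)^q.$$
Thus $\mathcal K_1$ is a $(q,3)$-Gauge set, which proves (b). $\blacksquare$
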